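# The Memory of a Random State Aggregation

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Randomly Aggregated MDPs
3. Non-Markovianity as the Idle Time of a Queue
4. Three Regimes
5. Dependence on the Number of Aggregated States
6. Conclusion

## 1 Introduction

An agent that merges the states of a Markov decision process usually loses the Markov property. Hutter [5] showed that the optimal policy survives this loss if merged states share their q-values. Johnston [7] measured the loss on random MDPs with $N$ raw states, $n$ aggregated states and branching factor $b$, by comparing predictions made from one and from two past aggregated states. He found a regular dependence on these parameters, with a peak near $n=N/2$, and cautioned that longer histories might reveal more.

This report asks how far back the memory of a random aggregation goes, and how much that memory is worth for prediction.

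Both questions are answered by a queue with a buffer of size $\log N$. The surprise of each raw transition enters the buffer, and each aggregated state removes up to $\log n$. We prove that the predictability of the aggregated process is given by the service that this queue leaves unused. If the surprise has mean $\kappa$ and variance $\sigma^2>0$, there are three regimes as $N$ grows.

| Row entropy | Gain from the whole history, in nats per step | History needed to obtain it |
|---|---|---|
| $\kappa<\log n$ | $\log n-\kappa$ | $\log N/(\log n-\kappa)$, with a sharp Gaussian cutoff |
| $\kappa=\log n$ | $\sigma^2/(2\log N)$ | order $\log^2N$, with no cutoff |
| $\kappa>\log n$ | at most a negative power of $N$ | |

In all three regimes the gain from a second past state tends to zero. In the first, a test of any fixed order therefore finds a nearly Markov process, although the process is far from Markov.

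Section 2 gives the model and discusses earlier work. Section 3 proves the queue formula, and Section 4 derives the three regimes. Section 5 lets $n$ grow with $N$ and shows that on regular graphs the two-state measure peaks at $n\approx\sqrt{Nb}$.

## 2 Randomly Aggregated MDPs

### 2.1 The Model

As in [7, §4.5], the policy is fixed, so the raw process is a Markov chain. Logarithms are natural.

Fix integers $b,n\ge2$ and a random probability vector $W=(W_1,\dots,W_b)$ with positive entries. Each raw state $x\in\{1,\dots,N\}$ receives, all independently:

- $b$ outgoing edges, each with a uniformly random target;
- a copy of $W$, giving the probabilities of these edges;
- a uniformly random label $\phi(x)\in\{1,\dots,n\}$.

These choices form the environment $\omega$. The raw chain is $X_t$, its transition matrix is $T$, and the aggregated state is $S_t=\phi(X_t)$. Any such $\phi$ is an exact value aggregation for suitable rewards: pay $v(\phi(x))-\gamma v(\phi(x'))$ on the transition $x\to x'$, for any function $v$.

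The weights in [7] are normalised independent uniform variables. Our model differs slightly from that generator. We allow repeated targets, do not condition on irreducibility, and do not force the groups to have exactly equal sizes.

The *surprise* $\xi$ is obtained by drawing $W$, drawing $i$ with probability $W_i$, and setting $\xi=-\log W_i$. Write

$$\kappa=E\xi,\qquad \sigma^2=\operatorname{Var}\xi,\qquad g=\log n-\kappa .$$

Thus $\kappa$ is the mean entropy of $W$. Note that $\xi\ge0$ and $Ee^{\xi}=b$.

Limits are taken as $N\to\infty$, in probability over $\omega$. We write $O_P(1)$ for a quantity bounded in probability. The symbols $P_\omega,E_\omega$ refer to a fixed environment, while $\mathbb P,\mathbb E$ also average over it.

### 2.2 Measuring non-Markovianity

Fix $\omega$ and start the chain from a stationary distribution. We will see that this is unique with probability tending to one. The gain from remembering $k$ states instead of one is

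$$G_k=E_\omega\, D_{KL}\big(P_\omega(S_{k+1}\mid S_1,\dots,S_k)\,\big\|\,P_\omega(S_{k+1}\mid S_k)\big).$$

Here $G_2$ is the measure of [7], with pairs of states weighted by their probabilities instead of equally. The gains increase to a limit $G_\infty$, which is zero exactly when the aggregated process is Markov.

Let $H_m$ be the entropy of $(S_1,\dots,S_m)$, and define

$$\Delta_m=m\log n-H_m,\qquad \delta_k=\Delta_{k+1}-\Delta_k .$$

Then $G_k=\delta_k-\delta_1$. By stationarity $\delta_k$ increases to a limit $\delta_\infty$, so $\Delta_m$ is convex in $m$. We also have

$$\frac{\Delta_m}{m}\le\delta_\infty\le\frac{\Delta_m+\log N}{m}. \tag{1}$$

For the second inequality, use Birch's observation [1] that the past tells us no more about a block than the preceding raw state does. The entropy of a block of length $m$ given the past is therefore at least $H_m-\log N$.

### 2.3 Existing work

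Geiger [3] surveys information-theoretic measures of lumpability for a given chain and partition.

The closest results are those of Sharan, Kakade, Liang and Valiant. In [10] they show that windows of length $\log N/\epsilon$ predict any $N$-state hidden Markov model to within $\epsilon$ in KL divergence. They also construct models that need $c\log N/\epsilon$, for an absolute constant $c<1$. Theorem 2(a) shows that typical aggregations attain the constant 1, and gives the whole error curve. In [9] they study parameter recovery, which they achieve when the degree is a small power of the alphabet size and rule out for random graphs of degree polynomial in $N$. For our prediction question we locate the boundary between sparse and dense behaviour exactly.

Bordenave, Caputo and Salez [2] show that the raw chain mixes at time $\log N/\kappa$. We use their theorem, but the memory length found here is a different quantity and can be much longer.

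Several ideas come from coding theory. The threshold $\kappa=\log n$ is the one suggested by channel resolvability [4]. Summing over paths that join and leave the true path is Viterbi's method for random trellis codes [11]. Those codes are drawn afresh at each time, whereas our labels are reused, so we must also control paths that follow the true one with a time shift. Buffers fed by surprises, with exponents like the one in Theorem 2(c), occur in Jelinek's work on variable-length codes [6].

## 3 Non-Markovianity as the Idle Time of a Queue

An informal picture is as follows. An observer of the aggregated states begins with $\log N$ nats of uncertainty about the raw state. A transition adds its surprise, and a label removes $\log n$. The uncertainty can neither exceed $\log N$ nor fall below zero. When too little uncertainty remains for a label to remove, that label must be partly predictable. This section proves the resulting formula for $\Delta_m$.

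### 3.1 Notation

**The queue.** Given surprises $\xi_1,\dots,\xi_m$, put $d_t=\log n-\xi_t$. For a buffer size $B>0$, let

$$U_0=B,\qquad U_t=\min\{B,(U_{t-1}-d_t)_+\},\qquad I_m(B)=\sum_{t=1}^m(d_t-U_{t-1})_+ .$$

We call $I_m(B)$ the *idle time*. It lies in $[0,m\log n]$. Its mean, when the $\xi_t$ are independent copies of $\xi$, is $\iota_m(B)$.

**Families.** A *family* $\mathcal J$ is a possibly empty set of disjoint nonempty intervals in $\{1,\dots,m\}$. There are at most $m^{2c}/c!$ families with $c$ intervals, so

$$\sum_{\mathcal J}m^{-2|\mathcal J|}\le e. \tag{2}$$

For an interval $J$, write $d(J)=\sum_{t\in J}d_t$ and $d'(J)=d(J)-\tfrac12|J|\log n$.

**Burn-in.** We use the following special case of [2, Theorem 1]. Let the rows of an $N\times N$ stochastic matrix be independent uniform rearrangements of prescribed vectors, each with at most $b$ nonzero entries. Suppose that the limit superior of the fraction of rows with an entry above $1-\eta$ tends to zero with $\eta$. Let $\bar H$ be the mean row entropy and $t=\lceil2\log N/\bar H\rceil$. Then the largest total variation distance between two rows of the $t$-th power of the matrix tends to zero in probability.

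This applies to $T$ after conditioning on the multiset of entries in each row. Put $s=\lceil\log^3N\rceil$ and start the chain uniformly at time $-s$. The distance between rows is submultiplicative. So, with probability tending to one, the stationary distribution is unique and the law of $X_0$ is within $\exp(-c\log^2N)$ of it, for a constant $c>0$.

By continuity of entropy, this change of initial law alters $\Delta_m$ by less than $N^{-2}$ for every $m\le N$. That is negligible in all our statements, and **the proofs below use the chain with burn-in**.

**Walks.** A *walk* consists of the $M=m+s+1$ states $X_{-s},\dots,X_m$ and the edges taken. Its surprise $\xi_t$ is minus the logarithm of the probability of the edge taken from $X_{t-1}$ to $X_t$.

Let $A$ be the event that the $M$ states are distinct. Until a state repeats, each target is uniform and each weight vector is new. Hence $\mathbb P(A^c)\le M^2/N$, and under $\mathbb P(\,\cdot\mid A)$ the surprises are independent copies of $\xi$.

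Let $X'$ be an independent walk in the same environment, with labels $S'$ and corresponding event $A'$. Define

$$L=n^mP_\omega(S'_{1:m}=S_{1:m}\mid X),\qquad L^\circ=n^mP_\omega(A',\,S'_{1:m}=S_{1:m}\mid X).$$

Then $\Delta_m=E_\omega\log L$. Split the law of $S_{1:m}$ according to $A$ and use convexity of its KL divergence from the uniform law. With $\alpha=P_\omega(A)$ and $-\alpha\log\alpha\le1-\alpha$, this gives

$$\Delta_m\le E_\omega[\mathbf 1_A\log L^\circ]+P_\omega(A^c)(1+m\log n). \tag{3}$$

### 3.2 The queue formula

We need four lemmas.

**Lemma 1:** $I_m(B)=\max_{\mathcal J}\sum_{J\in\mathcal J}(d(J)-B)$. In particular, $I_m(B)$ is nonincreasing in $B$.

**Lemma 2:** In every environment, $\Delta_m\ge E_\omega I_m(\log N+2\log m)-1$.

**Lemma 3:** Let $\mathcal F$ record all weight vectors and the walk $X$, and put $\rho=n(s+2)/N$. On $A$,

$$\mathbb E[L^\circ\mid\mathcal F]\le e^{2m^2\rho}\sum_{\mathcal J}\prod_{J\in\mathcal J}\rho\big(e^{d(J)}+me^{d'(J)}\big).$$

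**Lemma 4:** Let $f(\xi_1,\dots,\xi_m)$ take values in $[0,F]$, and let $\bar f$ be its mean for independent copies of $\xi$. For any burn-in length $s\ge0$,

$$\mathbb E(E_\omega f-\bar f)^2\le4F^2M^2/N .$$

**Theorem 1** Let $1\le m=m(N)\le N^{1/5}$ and $B_\pm=\log N\pm4\log(m\log N)$. Then

$$\iota_m(B_+)-O_P(1)\;\le\;\Delta_m\;\le\;\iota_m(B_-)+O_P(1).$$

**Proof of Theorem 1:** Lemma 4 with $F=m\log n$ gives $E_\omega I_m(B_\pm)-\iota_m(B_\pm)\to0$. The lower bound now follows from Lemmas 1 and 2.

For large $N$ we have $2m\rho\le m^{-2}e^{-B_-}$ and $2m^2\rho\le1$. Since $d'(J)\le d(J)$, Lemmas 1 and 3 and inequality (2) give, on $A$,

$$\mathbb E[L^\circ\mid\mathcal F]\le e\sum_{\mathcal J}m^{-2|\mathcal J|}\exp\sum_{J\in\mathcal J}(d(J)-B_-)\le e^{2+I_m(B_-)} .$$

Using (3), $\log x\le x$ and $I_m\ge0$, we obtain

$$\Delta_m-E_\omega I_m(B_-)\le E_\omega\big[\mathbf 1_AL^\circ e^{-I_m(B_-)}\big]+P_\omega(A^c)(1+m\log n).$$

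The right side is nonnegative and has mean at most $e^2+O(M^3/N)=O(1)$. Markov's inequality completes the proof. ∎

### 3.3 Proofs of the lemmas

**Proof of Lemma 1:** The maximum is known as upward truncated variation [8]. Let $F_t$ be its value for the first $t$ steps. Let $F'_t$ be the maximum when the last interval must end at $t$. This last interval may be empty, but is still charged $B$. Then $F_0=0$, $F'_0=-B$, and

$$F_t=\max\{F_{t-1},F'_{t-1}+d_t\},\qquad F'_t=\max\{F'_{t-1}+d_t,\;F_t-B\}.$$

By induction, $F_t-F'_t=U_t$ and $F_t-F_{t-1}=(d_t-U_{t-1})_+$. ∎

**Proof of Lemma 2:** Fix a family $\mathcal J$. Let $Z$ record, for each $[u,v]\in\mathcal J$, the state $X_{u-1}$ and the edges taken at steps $u,\dots,v$. At every time $t$ outside the intervals, let it record $S_t$. Define

$$q(Z)=N^{-|\mathcal J|}\prod_{t\in\bigcup\mathcal J}e^{-\xi_t}\prod_{t\notin\bigcup\mathcal J}n^{-1}.$$

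This is the probability of the record if the starting states of the intervals and the outside labels are drawn uniformly and independently. Hence $E_\omega[q(Z)/P_\omega(Z)]\le1$.

The record determines $S_{1:m}$, so $P_\omega(Z)\le n^{-m}L$. It follows that

$$E_\omega\Big[L^{-1}\exp\sum_{J\in\mathcal J}(d(J)-\log N)\Big]\le1 .$$

Multiply by $m^{-2|\mathcal J|}$ and sum over families. By (2) and Lemma 1,

$$E_\omega\big[L^{-1}\exp I_m(\log N+2\log m)\big]\le e .$$

Jensen's inequality gives the result. ∎

**Proof of Lemma 3:** Given $\mathcal F$, the labels and the targets of edges not used by $X$ are still independent and uniform. We average first over the labels and then over $X'$. Throughout, $A$ and $A'$ hold.

*Labels.* Call $t\in[1,m]$ *shared* if $X'_t=X_u$ for some $u\in[1,m]$. A shared time is *aligned* if $u=t$, and *shifted* otherwise.

Draw an arrow from $X_t$ to $X'_t$ for each $t\in[1,m]$. Each state has at most one incoming and one outgoing arrow, so the arrows form disjoint paths and cycles. If there are $c$ cycles, all arrows join equal labels with probability $n^{c-m}$. The cycles of length one are the aligned times, and every other cycle contains at least two shifted times. Therefore

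$$n^m\,\mathbb P(S'_{1:m}=S_{1:m}\mid\mathcal F,X')\le n^{\#\text{aligned}+\frac12\#\text{shifted}}. \tag{4}$$

*Runs.* Divide the shared times into maximal *runs* along which $X'$ follows the edges of $X$. A run has the form $X'_{t+i}=X_{u+i}$ for $0\le i\le j$. It uses the steps $J=[u+1,u+j]$ of $X$, where $J$ is empty if $j=0$. Its $j+1$ times are all aligned or all shifted. Different runs use disjoint sets of states of $X$.

Call it a *draw* when $X'$ chooses its initial state or takes an edge not used by $X$. Until $X'$ repeats a state, each draw has a uniform outcome given everything before it.

Consider a run starting with $X'_t=X_u$, and let $t-r$ be the time of the last draw up to time $t$. That draw landed on $X_{u-r}$. If $r>0$, maximality of the run forces $t=1$ or $u=1$. Hence $0\le r\le s+1$. Two runs cannot have the same last draw, since they would then be one run.

Fix a list of runs and a value of $r$ for each. Each required draw has conditional probability at most $1/N$. Following step $v$ of $X$ has conditional probability $e^{-\xi_v}$. These requirements concern distinct times of $X'$. Summing over the values of $r$, the list occurs together with $A'$ with probability at most

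$$\prod_{\text{runs}}\frac{s+2}{N}\exp\Big(-\sum_{v\in J}\xi_v\Big).$$

*Summation.* After multiplication by (4), an aligned run contributes $\rho e^{d(J)}$. A shifted run contributes at most $\rho e^{d'(J)}$, and has at most $m$ possible starting times. Runs with empty $J$ can occur at $m$ states of $X$, so together they contribute a factor of at most $(1+2m\rho)^m\le e^{2m^2\rho}$. The intervals of the remaining runs form a family. Summing over families proves the lemma. ∎

**Proof of Lemma 4:** The left side equals $\mathbb E[(f(X)-\bar f)(f(X')-\bar f)]$. Generate the two walks in turn, revealing the environment as it is needed. Until a state is seen twice, all surprises are independent copies of $\xi$. A repeat has probability at most $2M^2/N$. The product has mean zero for independent surprises and always lies in $[-F^2,F^2]$, which gives the bound. ∎

## 4 Three Regimes

Let $\Phi$ be the standard normal distribution function.

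**Theorem 2** Suppose that $\sigma>0$.

**(a)** If $\kappa<\log n$, then $G_\infty\to g$. Put $k_*=\log N/g$. For each real $\lambda$ and $k=\lfloor k_*+\lambda\sigma\sqrt{k_*}/g\rfloor$,

$$G_k\to g\,\Phi(\lambda).$$

**(b)** If $\kappa=\log n$, then $G_\infty\log N\to\sigma^2/2$. For each $\tau>0$ and $k=\lfloor\tau\log^2N\rfloor$,

$$G_k\log N\to\frac{\sigma^2}{2}\sum_{j\in\mathbb Z}(-1)^je^{-j^2\pi^2\sigma^2\tau/2}.$$

**(c)** If $\kappa>\log n$, put

$$\theta=\sup\Big\{u\ge0:\;n^u\,E\sum_iW_i^{1+u}\le1\Big\}\in(0,\infty].$$

Then $G_\infty\le N^{-\min\{\theta,1/3\}+o(1)}$. If $\theta\le1/3$, then $G_\infty=N^{-\theta+o(1)}$.

Since $G_k$ is monotone, (a) says that for any fixed $\eta>0$ a memory of $(1-\eta)k_*$ states gains nothing in the limit, while $(1+\eta)k_*$ states gain everything.

For example, take $b=n=2$ with the weights of [7]. The ratio of the smaller weight to the larger is uniform on $[0,1]$, so

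$$\kappa=\int_0^1\Big(\log(1+r)-\frac{r\log r}{1+r}\Big)dr=2\log2-\frac{\pi^2}{12}.$$

The history is worth $\pi^2/12-\log2\approx0.129$ nats per step. This gain appears only at a memory of about $7.7\log N$, although the raw chain mixes in about $1.8\log N$ steps.

The proof uses two further observations. First, apply Jensen's inequality and Lemma 3 to (3), and bound the sum over families by a product over all intervals. This gives

$$\mathbb E\Delta_m\le\sum_JE\log\big(1+\rho e^{d(J)}\big)+\sum_JE\log\big(1+m\rho e^{d'(J)}\big)+O\Big(m^2\rho+\frac{mM^2}{N}\Big), \tag{5}$$

where the expectations on the right use independent surprises. Taking $m=2$ shows that $0\le\delta_1\le\Delta_2\le N^{-1+o(1)}$. It therefore suffices to prove Theorem 2 with $\delta_k$ in place of $G_k$.

Second, if convex functions converge pointwise in probability to a differentiable function, their slopes converge to its derivative. This follows by placing each slope between two difference quotients.

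### 4.1 Row entropy below $\log n$

Here $g>0$. Since $Ee^\xi<\infty$, some $\eta>0$ has $Ee^{-\eta d_t}\le1$. For independent surprises, let $Y=\max_J(-d(J))_+$. Then

$$P(Y>y)\le m^2e^{-\eta y},\qquad EY=O(1+\log m).$$

Write $\Sigma_m=d([1,m])$. If $Y\le B$, joining two consecutive intervals does not lower the sum in Lemma 1. Extending a single interval to $[1,m]$ lowers it by at most $2Y$. Thus

$$(\Sigma_m-B)_+\le I_m(B)\le(\Sigma_m-B)_++2Y+m\log n\cdot\mathbf 1\{Y>B\}.$$

For $m\le\log^2N$, Theorem 1 now gives

$$\Delta_m=E(\Sigma_m-\log N)_++O_P(\log\log N).$$

With $m=\lfloor\log^2N\rfloor$, this and (1) show that $\delta_\infty\to g$.

With $m=\lfloor k_*+\lambda\sigma\sqrt{k_*}/g\rfloor$, the variables $(\Sigma_m-\log N)/(\sigma\sqrt{k_*})$ are bounded in $L^2$. They converge in law to $\lambda+Z$, where $Z$ is standard normal. Hence

$$\Delta_m/(\sigma\sqrt{k_*})\to E(\lambda+Z)_+ .$$

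The derivative of the limit is $\Phi(\lambda)$, so convexity gives $\delta_m\to g\Phi(\lambda)$. This proves (a). ∎

### 4.2 Row entropy equal to $\log n$

Now $Ed_t=0$. Let $R_t=B-U_t$ be the free space in the buffer. Let $\ell_t=(d_t-U_{t-1})_+$ be the unused service and $o_t=(U_{t-1}-d_t-B)_+$ the overflow. Then

$$R_{t-1}+d_t=R_t+\ell_t-o_t. \tag{6}$$

If $\ell_t>0$ then $R_t=B$, and if $o_t>0$ then $R_t=0$. Squaring (6), taking expectations and summing gives

$$\sigma^2m=ER_m^2+2B\,\iota_m(B)+\sum_{t\le m}E(\ell_t+o_t)^2. \tag{7}$$

In particular, $\iota_m(B)\le\sigma^2m/(2B)$. Summing (6) itself gives $\sum_tEo_t\le\iota_m(B)+B$. Since $\ell_t+o_t\le|d_t|$, the Cauchy–Schwarz inequality bounds the last sum in (7) by

$$\Big(mE|d_1|^3\sum_{t\le m}E(\ell_t+o_t)\Big)^{1/2}=O\Big(\sqrt{m(m/B+B)}\Big).$$

This is $o(m)$ when $B\to\infty$ and $m/B^2$ is bounded away from zero. In that range,

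$$\iota_m(B)=\frac{\sigma^2m-ER_m^2}{2B}+o(m/B). \tag{8}$$

Take $m=\lfloor\log^3N\rfloor$. Since $R_m\le B$, Theorem 1, (8) and (1) give $\delta_\infty\log N\to\sigma^2/2$.

Next take $m=\lfloor\tau\log^2N\rfloor$ and $B=B_\pm$. The map that reflects a path in an interval is continuous in the uniform norm [12, §14.8]. By Donsker's theorem, $R_m/B$ converges in law to $\beta_\tau$, where $\beta$ is Brownian motion of variance $\sigma^2$, started at 0 and reflected in $[0,1]$. We have

$$E\cos(j\pi\beta_\tau)=e^{-j^2\pi^2\sigma^2\tau/2},\qquad x^2=\frac13+\sum_{j\ge1}\frac{4(-1)^j}{j^2\pi^2}\cos(j\pi x)\quad(0\le x\le1).$$

Theorem 1 and (8) therefore give

$$\frac{\Delta_m}{\log N}\to\frac{\sigma^2\tau}{2}-\frac16-\sum_{j\ge1}\frac{2(-1)^j}{j^2\pi^2}e^{-j^2\pi^2\sigma^2\tau/2}.$$

By convexity, $\delta_m\log N$ converges to the derivative in $\tau$. This proves (b). ∎

### 4.3 Row entropy above $\log n$

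The function $u\mapsto Ee^{ud_t}=n^uE\sum_iW_i^{1+u}$ is strictly convex. At zero it equals 1 and has slope $g<0$. So $\theta>0$, and the function is below 1 on $(0,\theta)$.

**Upper bound.** Let $a=\min\{\theta,1/3\}$ and $m=\lceil N^a\rceil$, and fix $0<u<a$. Because $\xi\ge0$,

$$Ee^{2u(\frac12\log n-\xi)}\le Ee^{u(\log n-\xi)}<1 .$$

For $0<p\le1$ we have $\log(1+x)\le x^p/p$. Use this with $p=u$ in the first sum of (5), and with $p=2u$ in the second. There are at most $m$ intervals of each length, and the sums over lengths are geometric. Hence

$$\frac{\mathbb E\Delta_m}{m}=O\big(\rho^u+(m\rho)^{2u}+m\rho+M^2/N\big)\le N^{-u+o(1)}.$$

The last step uses $m^2\rho\le1$ and $2a-1\le-a$. By Markov's inequality and (1), $\delta_\infty\le N^{-u+o(1)}$. Now let $u$ increase to $a$.

**Lower bound.** Suppose that $\theta\le1/3$. Then $Ee^{\theta d_t}=1$ and $\mu=E[d_te^{\theta d_t}]>0$. Take $m=\lceil\log(4N)/\mu\rceil$, and let $C$ be the event $d([1,m])\ge m\mu$. By Cramér's theorem, its probability for independent surprises is

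$$p=e^{-m(\theta\mu+o(1))}=N^{-\theta+o(1)}.$$

Since $p\gg M/\sqrt N$, Lemma 4 gives $P_\omega(C)=(1+o(1))p$. The same holds if $X_0$ is uniform, by taking $s=0$ in that lemma.

Let $\nu$ be the law of $X_0$ after burn-in. Comparing with the uniform start, states with $\nu(x)<1/(2N)$ contribute at most $(\frac12+o(1))p$ to $P_\omega(C)$. On the rest of $C$,

$$L\ge\nu(X_0)e^{d([1,m])}\ge2 .$$

Thus $P_\omega(L\ge2)\ge(\frac12-o(1))p$.

Regard $L$ as a function of the word $y\in\{1,\dots,n\}^m$. The expression $L\log L-L+1$ is nonnegative, and is at least $(\log2-\frac12)L$ when $L\ge2$. So

$$\Delta_m=n^{-m}\sum_y(L\log L-L+1)\ge(\log2-\tfrac12)P_\omega(L\ge2).$$

By (1), $\delta_\infty\ge\Delta_m/m\ge N^{-\theta-o(1)}$. This proves (c). ∎

## 5 Dependence on the Number of Aggregated States

For fixed $n$, the bound (5) with $m=3$ shows that $G_2\to0$. To locate its peak we must let $n$ grow. The next result holds for any regular graph without very short cycles, and only the aggregation is random.

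**Theorem 3** Let $T$ be the simple random walk on a directed graph with $N$ vertices, all in-degrees and out-degrees equal to $b$, no parallel edges, and no cycles of length one or two. Start it uniformly. For $2\le n\le N$ and independent uniform labels,

$$\mathbb E\left|\,G_2-\Big(\min\Big\{\log\frac Nn,\;\log\frac{n^3}{Nb^2}\Big\}\Big)_+\right|\le9 .$$

**Proof:** For $m\le3$, put $F_m=\min\{m\log n,\log(Nb^{m-1})\}$. There are $n^m$ words and $Nb^{m-1}$ raw paths, so $H_m\le F_m$.

Take two independent paths of $m$ states. Neither repeats a state. Their common states define a partial matching between their times, and the number of such matchings is $c_m=2,7,34$ for $m=1,2,3$.

Every entry of every positive power of $T$ is at most $1/b$. A given matching of size $r\ge1$ therefore has probability at most $1/(Nb^{r-1})$. When it occurs, the two words agree with probability at most $n^{r-m}$. The product of these bounds is monotone in $r$. It is at most $n^{-m}$ at $r=1$, and equals $1/(Nb^{m-1})$ at $r=m$. The empty matching contributes at most $n^{-m}$. Hence

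$$\mathbb E\sum_yP_\omega(y)^2\le c_me^{-F_m}.$$

Since $H_m\ge-\log\sum_yP_\omega(y)^2$, Jensen's inequality gives $\mathbb E|H_m-F_m|\le\log c_m$. Now $G_2=2H_2-H_1-H_3$, and $2\log7+\log2+\log34<9$.

It remains to evaluate $2F_2-F_1-F_3$. Put $z=\log(n/b)$ and $w=\log(n^2/(Nb))$. Then $F_m=m\log n-(w+(m-2)z)_+$, so

$$2F_2-F_1-F_3=(w-z)_++(w+z)_+-2w_+=(|z|-|w|)_+ .$$

Because $w\le z$, this equals $(z-|w|)_+$, which is the stated expression. ∎

Up to a bounded error, $G_2$ is zero until $n=(Nb^2)^{1/3}$. It rises to $\frac12\log(N/b)$ at $n=\sqrt{Nb}$, and then falls as $\log(N/n)$. This agrees with the growth for small $b$ reported in [7]. The peak is of order $N$ only when $b$ is also of order $N$.

## 6 Conclusion

The non-Markovianity of a random aggregation is decided by whether the labels can carry information as fast as the raw chain creates it. When they can, the history is worth $\log n-\kappa$ nats per step, but the whole gain appears near one lag of order $\log N$. A small value of a fixed-order measure is then no evidence that the aggregated process is close to Markov. A method that lengthens its memory only when a short extension helps will find almost nothing to act on.

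One part of the picture is incomplete. When $\theta>1/3$ we have proved polynomial decay but have not determined the exponent. The obstacle is that long walks revisit states, and we conjecture that the exponent is $\min\{\theta,1\}$. All results also concern a fixed policy. An agent that can choose less noisy actions controls the input to the queue, and it remains open how far this can shorten the memory it needs.
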